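# Local minima of the MISE and of its Smooth Bootstrap estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which shapes the MISE $M_n$ of a univariate kernel density estimator and its smooth bootstrap estimate $M_n^*$ can take as functions of the bandwidth. The kernel is Gaussian-based of order $2r$ and the auxiliary kernel is standard normal. If the density has $2r$ square integrable derivatives, the probability that *some* auxiliary bandwidth in $(0,\infty)$ gives $M_n^*$ more than one stationary point lies, for large $n$, between $\exp(-Cn^{1/(4r+1)})$ and $\exp(-cn^{1/(4r+1)})$. For the normal kernel ($r=1$) the upper bound also holds uniformly over all log-concave densities, and for these densities $M_n$ has exactly one stationary point at every sample size. The proof uses a Harnack inequality for the heat flow of a log-concave density. The conditions are sharp: with slightly fewer than $2r$ derivatives, a single density, unimodal if $r=1$ and log-concave if $r\ge2$, makes both curves approximate every continuous shape, after rescaling, along subsequences of sample sizes.

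**Keywords and Phrases:** Kernel density estimator, exact MISE, smooth bootstrap, local minima, log-concavity, Harnack inequality.

**AMS Subject Classification:** 62G07, 62G09, 35K05.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on the line. For a kernel $K$ and a bandwidth $h>0$, the *kernel density estimator* and its *mean integrated squared error (MISE)* are

$$K_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big),\qquad M_n(h)\equiv M_n(h;f)=\int E\big[K_n(y)-f(y)\big]^2dy .$$

Let $K_n^0$ be the kernel estimator with *auxiliary kernel* $K^0$ and *auxiliary bandwidth* $\lambda$. Resampling from it gives the *smooth bootstrap estimator*

$$M_n^*(h,\lambda)=M_n(h;K_n^0).$$

Criteria of this type have been studied by Taylor (1989), Faraway and Jhun (1990), Hall, Marron and Park (1992), Cao (1993) and Chacón, Montanero and Nogales (2008), mainly for the sake of their minimizers. Bose and Dutta (preprint) advocate plotting the whole curve $h\mapsto M_n^*(h,\lambda)$ and reading good bandwidths off the plot. They also judge an estimate by its shape: they find Taylor's curve, which falls and then stays level, implausible as an MISE curve.

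This raises a question. Which shapes *are* possible for an MISE curve, and can an unlucky choice of $\lambda$ put extra valleys into its bootstrap estimate?

Some related facts are known. Chacón, Montanero, Nogales and Pérez (2007) proved under mild conditions that $M_n$ has a minimizer. Marron and Wand (1992) found normal mixtures for which it has more than one local minimum. Hall and Marron (1991) analysed the local minima of the cross-validation function through a Gaussian process approximation. We know of no corresponding result for $M_n^*$ that covers all $h$ and all $\lambda$. Pointwise bounds on $M_n^*-M_n$ cannot supply one, since they do not count stationary points and hold only for suitable $\lambda$.

In Section 2 we answer the question for Gaussian-based $K$ of order $2r$ and normal $K^0$. If $f$ has $2r$ square integrable derivatives, then with high probability the bootstrap curve has a single valley for every $\lambda$ at once, and we find the exact order of the logarithm of the exceptional probability. When $r=1$, log-concavity can replace smoothness in the upper bound, and it forces the exact MISE to have a single valley for every $n$. We then show that arbitrary shapes occur just outside these conditions. Section 3 gives consequences for computation, and Section 4 contains the proofs.

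## 2 Main results

Write $\phi_t$ for the $N(0,t)$ density and $\hat g(u)=\int e^{iux}g(x)dx$. Throughout, $K^0=\phi_1$, and $K$ is the Gaussian-based kernel of order $2r$, $r\ge 1$ (Wand and Schucany (1990)). Its Fourier transform is

$$k(v)=e^{-v^2/2}\sum_{j=0}^{r-1}\frac{(v^2/2)^j}{j!}.$$

Thus $r=1$ gives $K=\phi_1$. Put $R=\int K^2$ and $\alpha_n=n^{1/(4r+1)}$. We use two alternative assumptions.

**Assumption A.** (Smoothness.) $\int u^{4r}|\hat f(u)|^2du<\infty$, that is, $f$ has $2r$ square integrable weak derivatives.

**Assumption B.** (Shape.) $r=1$ and $f$ is log-concave.

**Remark 1** Assumption A allows any number of modes and covers all finite normal mixtures. Assumption B allows kinks and jumps, as in the Laplace, exponential and uniform densities. It also allows $f$ to change between convex and concave infinitely often.

Every MISE curve decreases for small $h$ and increases for large $h$ (Lemma 1). We call it *U-shaped* if it has exactly one stationary point in $(0,\infty)$. That point is then its only local minimum and its global minimum. Let

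$$\pi_n=P\big(M_n^*(\cdot,\lambda)\text{ is not U-shaped for some }\lambda>0\big).$$

**Theorem 1** *Under Assumption A or Assumption B there are $C,c>0$ such that $\pi_n\le Ce^{-c\alpha_n}$ for all $n$. Under Assumption B the constants do not depend on $f$.*

To describe the exceptional event, let $b>1$, let $\Gamma$ be continuous on $[1,b]$ and let $\epsilon>0$. We say that a curve $M$ *$\epsilon$-imitates* $\Gamma$ if, for some $h_0>0$, $c_1\in\mathbb R$ and $c_2>0$,

$$\max_{1\le\eta\le b}\big|c_1+c_2M(h_0\eta)-\Gamma(\eta)\big|<\epsilon .$$

By taking an oscillating $\Gamma$ and a small $\epsilon$, one forces $M$ to have at least any prescribed number of local minima.

**Theorem 2** *Let Assumption A hold. For every such $\Gamma$ and $\epsilon$ there are $C,d>0$ such that, for all large $n$,*

$$P\big(M_n^*(\cdot,d/\alpha_n)\ \epsilon\text{-imitates }\Gamma\big)\ge e^{-C\alpha_n}.$$

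*Consequently, for large $n$, $-\log\pi_n$ lies between two positive multiples of $n^{1/(4r+1)}$.*

**Remark 2** (i) Theorem 1 applies to every data-driven $\lambda$ that does not vary with $h$, whether or not $K_n^0$ is consistent. It does not apply to Taylor's curve $h\mapsto M_n^*(h,h)$.

(ii) The normal density satisfies both assumptions when $r=1$. So the uniform exponent $n^{1/5}$ under Assumption B cannot be improved.

**Fixed sample behaviour.** Under log-concavity the exact MISE needs no asymptotics.

**Theorem 3** *Under Assumption B, $M_n$ is U-shaped for every $n\ge1$.*

This conclusion is immediate from Lemma 1 when $|\hat f|$ decreases on $(0,\infty)$. But a log-concave density can have an oscillating Fourier transform, as the uniform shows. The following inequality takes the place of monotonicity.

**Proposition 1** *For every log-concave density $f$ and every $t>0$,*

$$t\int\big\{(f*\phi_t)'''\big\}^2\le\frac52\int\big\{(f*\phi_t)''\big\}^2 .$$

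*Equivalently, $S(t)=t^{5/2}\int u^4e^{-tu^2}|\hat f(u)|^2du$ is nondecreasing. The constant $5/2$ is the best possible.*

**Sharpness of the assumptions.** The Sobolev order in Assumption A cannot be lowered. In Assumption B, unimodality cannot replace log-concavity, and no $r\ge2$ is allowed. One construction shows all three facts.

**Theorem 4** *For each $r\geq 1$ there is a density $f$, unimodal if $r=1$ and log-concave if $r\ge2$, with $\int|u|^{2\beta}|\hat f(u)|^2du<\infty$ for all $0\le\beta<2r$, such that for every $b$, $\Gamma$ and $\epsilon$ as above:*

*(i) $M_n$ $\epsilon$-imitates $\Gamma$ for infinitely many $n$;*

*(ii) there are $n_j\to\infty$ and $\lambda_j>0$ such that $P\big(M^*_{n_j}(\cdot,\lambda_j)\ \epsilon\text{-imitates }\Gamma\big)\to1$.*

**Remark 3** In particular, a true MISE curve can fall and then stay level, to any accuracy and over any fixed number of decades of $h$. Imitation permits vertical rescaling, so Theorems 2 and 4 concern the form of the features and not their depth.

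## 3 Implementing the bandwidth search

When $r=1$, equation (2) below gives

$$\frac{\partial M_n^*}{\partial h}=\frac{2h}{n^2}\sum_{i,j}\Big[\Big(1-\frac1n\Big)\phi''_{2\lambda^2+2h^2}-\phi''_{2\lambda^2+h^2}\Big](X_i-X_j)-\frac1{2\sqrt\pi\,nh^2}.$$

For a U-shaped curve, bisection on the sign of this expression finds the global minimizer $h^*(\lambda)$. Equation (2) also shows that $\partial M_n^*/\partial h$ is strictly decreasing in $\lambda$. Hence, outside the exceptional event of Theorem 1, $h^*(\lambda)$ is continuous and strictly increasing on $(0,\infty)$. The selected bandwidth cannot jump as $\lambda$ is varied.

The exceptional event disappears if the resampling density is log-concave.

**Corollary 1** *Let $r=1$. For every sample and every log-concave density estimate $\tilde f$, the bootstrap curve $M_n(\cdot\,;\tilde f)$ is U-shaped.*

This is Theorem 3 applied to $\tilde f$, and it needs no assumption on $f$. It covers the log-concave maximum likelihood estimator (see Dümbgen and Rufibach (2009)). It also covers $K_n^0$ whenever $\lambda$ is at least half the sample range. Indeed $(\log K_n^0)''=-\lambda^{-2}+\lambda^{-4}\sigma^2$, where at each point $\sigma^2$ is the variance of a distribution carried by the sample.

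## 4 Proof of Theorems

We need six lemmas. Lemmas 2 and 3 give Proposition 1, Lemma 4 controls the random fluctuations, and Lemmas 5 and 6 provide the examples.

Put $\psi=(1-k)^2$ and $\psi_n=\psi-k^2/n$. For a square integrable density $g$, Parseval's identity gives the familiar formula (see Watson and Leadbetter (1963))

$$M_n(h;g)=\frac R{nh}+\frac1{2\pi}\int\psi_n(hu)|\hat g(u)|^2du. \tag{1}$$

With $q_n(v)=v\psi_n'(v)$ it follows that

$$2\pi h^2M_n'(h;g)=Q(h;g)-\frac{2\pi R}n,\qquad Q(h;g)=h\int q_n(hu)|\hat g(u)|^2du. \tag{2}$$

Replacing $q_n$ by $w_n=(vq_n)'$ turns $Q$ into $h\,\partial_hQ$. Since $k'(v)=-c_rv^{2r-1}e^{-v^2/2}$ with $c_r>0$, we have

$$q_n=\Big(1-\frac1n\Big)q_\infty+\frac1nq_1,\qquad q_1(v)=2c_rv^{2r}e^{-v^2/2},\qquad q_\infty=(1-k)q_1. \tag{3}$$

Both $q_1(v)/v^{2r}$ and $q_\infty(v)/v^{4r}$ are strictly positive Schwartz functions.

**Lemma 1** *(i) $Q(h;g)=\int q_n(v)|\hat g(v/h)|^2dv$. It tends to $0$ as $h\to0$ and to $\int q_n$ as $h\to\infty$, and $\int q_n\ge\int q_\infty>2\pi R$.*

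*(ii) If $Q'(h;g)>0$ at every stationary point of $M_n(\cdot\,;g)$, then this curve is U-shaped.*

*(iii) For $1\le n\le\infty$, $(2r+1-v^2)q_n(v)\le w_n(v)\le(4r+1)q_n(v)$.*

***Proof of Lemma 1*** The limits follow from the Riemann–Lebesgue lemma and dominated convergence. Since $0<k<1$ away from the origin, $\int q_\infty=\int(1-\psi)=\int(2k-k^2)>\int k^2=2\pi R$. This proves (i).

By (i), $Q-2\pi R/n$ has a zero. Between two zeros with positive derivative there would be a zero with nonpositive derivative. This proves (ii).

For $v\neq0$,

$$\frac{w_n}{q_n}=2r+1-v^2+\frac{-(1-1/n)vk'}{1-k+k/n}.$$

The last term lies in $[0,2r]$, because $1-k(v)=c_r\int_0^{|v|}x^{2r-1}e^{-x^2/2}dx\ge-vk'(v)/(2r)$. $\square$

For the next two lemmas fix $\varepsilon>0$. Let $f_0$ be a compactly supported density such that $e^{\varepsilon x^2}f_0(x)$ is log-concave. For $0\le t\le1$ define

$$g(t,\cdot)=f_0*\phi_{t+\varepsilon},\qquad p=g'/g,\qquad y=-p',\qquad Y=ty,$$

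where primes denote derivatives in $x$. Put $\tau=t+\varepsilon$, and let $\kappa_j$ be the cumulants of the density proportional to $e^{xz/\tau-z^2/(2\tau)}f_0(z)$. Then

$$y=\tau^{-1}-\tau^{-2}\kappa_2,\qquad y'=-\tau^{-3}\kappa_3,\qquad y''=-\tau^{-4}\kappa_4 .$$

A density of the form $e^{-az^2/2}$ times a log-concave function has variance at most $1/a$ (Brascamp and Lieb (1976)). Hence $0<y<1/\tau$. As $x\to\pm\infty$ the tilted density concentrates at an endpoint of the support of $f_0$, so $\kappa_2,\kappa_3,\kappa_4\to0$ uniformly in $t$. We conclude that on $[0,1]\times\mathbb R$:

(∗) $y$ and $1-Y$ are bounded and bounded away from zero, while $y'$ and $y''$ are bounded and tend to zero as $|x|\to\infty$, uniformly in $t$.

The next lemma is proved by the maximum principle method of Li and Yau (1986) and Hamilton (1993). Their inequalities concern the second derivatives of $\log g$, whereas we need the third and the fourth.

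**Lemma 2** *For $0<t\le1$ and all $x$,*

*(i) $t^3y'^2\le\frac75Y^{3/2}(1-Y)^2$;*

*(ii) $t(\log y)''\ge-\frac65(1-Y)$.*

***Proof of Lemma 2*** Let $\mathcal D=\partial_t-\frac12\partial_x^2-p\,\partial_x$. The heat equation gives $\partial_tp=\frac12p''+pp'$, and so

$$\mathcal Dy=-y^2,\qquad \mathcal Dy'=-3yy',\qquad \mathcal DY=Y(1-Y)/t .$$

Suppose that a smooth function $W$ on $(0,1]\times\mathbb R$ is positive outside a compact subset, but not everywhere. At a point of $\{W\le0\}$ with smallest $t$, which we call a first zero, we have $W=W'=0$, $W''\ge0$ and $\partial_tW\le0$. Hence $\mathcal DW\le0$ there. We also use the inequality $\sqrt Y\le\frac16+\frac32Y$.

(i) Let $\Psi(Y)=\sqrt{7/5}\,Y^{3/4}(1-Y)$ and $W=t^{-3/2}\Psi(Y)\pm y'$, with either sign. By (∗), $t^{-3/2}\Psi(Y)\ge ct^{-3/4}$ for some $c>0$, so $W$ is positive outside a compact set. At a first zero, $Y'^2=\Psi^2/t$. Writing dots for derivatives of $\Psi$, we get

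$$\begin{aligned}t^{5/2}\mathcal DW&=-\tfrac32\Psi+Y(1-Y)\dot\Psi-\tfrac12\Psi^2\ddot\Psi+3Y\Psi\\&=\frac{\Psi}{4\sqrt Y}\Big[\frac{21}{40}(1-Y)(1+7Y)-\sqrt Y\,(3-5Y)\Big].\end{aligned}$$

The bracket is positive if $Y\ge3/5$. If $Y<3/5$, it is at least $(3-62Y+459Y^2)/120$, which is positive because $62^2<12\cdot459$. This contradicts $\mathcal DW\le0$, so $W>0$ everywhere.

(ii) Let $L=\log y$ and $\Xi=L''$. Then $\partial_tL=\frac12L''+\frac12L'^2+pL'-y$. Differentiating twice, and using $p''=-yL'$ and $y''=y(\Xi+L'^2)$, we obtain

$$(\mathcal D-L'\partial_x)\Xi=\Xi^2-3y\Xi-2yL'^2 .$$

Also $(\mathcal D-L'\partial_x)y=-y^2-yL'^2$. By (∗), $W=\Xi+\frac65(t^{-1}-y)$ is positive outside a compact set. At a first zero, $W'=0$ and $t\Xi=-\frac65(1-Y)$. Using (i),

$$\begin{aligned}t^2\mathcal DW&=\tfrac{36}{25}(1-Y)^2+\tfrac{18}5Y(1-Y)-\tfrac65(1-Y^2)-\tfrac45\,t^3y'^2/Y\\&\ge\tfrac2{25}(1-Y)\big[3(1+4Y)-14\sqrt Y(1-Y)\big]\\&\ge\tfrac2{75}(1-Y)(2-20Y+63Y^2)>0 .\end{aligned}$$

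This is again a contradiction, so $W>0$ everywhere. $\square$

**Lemma 3** *At $t=1$, $\;2\int(g''')^2\le5\int(g'')^2$.*

***Proof of Lemma 3*** Here $Y=y\in(0,1)$. Let $\mathcal NF=F'+2pF=g^{-2}(g^2F)'$. The function $g$ has Gaussian tails and $p$ grows at most linearly. So (∗) gives $\int g^2\mathcal NF=0$ for each $F$ used below. We have $g''=g(p^2-y)$, $g'''=g(p^3-3py-y')$ and

$$\begin{gathered}\mathcal N(p^3)=2p^4-3p^2y,\qquad \mathcal N(p^5)=2p^6-5p^4y,\qquad \mathcal N(p^3y)=2p^4y-3p^2y^2+p^3y',\\ \mathcal N(py^2)=2p^2y^2-y^3+2pyy',\qquad \mathcal N(yy')=y'^2+yy''+2pyy'.\end{gathered}$$

Expanding both sides verifies the identity

$$\begin{aligned}5(p^2-y)^2-2(p^3-3py-y')^2={}&(1-y)(p^2-2y)^2+y^2\big\{(\log y)''+1-y\big\}\\&+\mathcal N\big(2p^3-p^5+4p^3y-5py^2-yy'\big).\end{aligned}$$

By Lemma 2(ii),

$$5\int(g'')^2-2\int(g''')^2\ge\int g^2(1-y)J,\qquad J=(p^2-2y)^2-\tfrac15y^2. \tag{4}$$

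The function $J$ can be negative. Without the weight $1-y$ this could be repaired by adding a multiple of $\mathcal N(p^3)$, which is the classical integration by parts behind inequalities such as $\int g'^4/g^2\le9\int(g'')^2$ (compare Lions and Villani (1995)). To allow for the weight we use the locally Lipschitz function

$$F=p\,\min\Big\{\frac{p^2}6,\ \frac{1-y}4\Big\}.$$

At almost every $x$, $F'$ is the derivative of the branch attaining the minimum. By (4) it suffices to show that $T=J+(1-y)^{-1}\mathcal NF\ge0$ on each branch.

*Case 1: $p^2\le\frac32(1-y)$.* With $a=1/\{6(1-y)\}$,

$$T=J+a(2p^4-3p^2y)=(1+2a)p^4-(4+3a)p^2y+\tfrac{19}5y^2 .$$

If $y\le2/3$, then $\frac16\le a\le\frac12$. The discriminant $9a^2-\frac{32}5a+\frac45$ of this quadratic form is convex in $a$ and equals $-\frac1{60}$ and $-\frac3{20}$ at the two endpoints. So $T\ge0$.

If $y>2/3$, then $p^2<\frac12$ and $ap^2\le\frac14$. Hence $T\ge(2y-\frac12)^2-\frac15y^2-\frac34y$. This bound equals $\frac{19}{180}$ at $y=\frac23$ and increases from there.

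*Case 2: $p^2>\frac32(1-y)$.* Now $4\mathcal NF=(1-y)(2p^2-y)-py'$. By Lemma 2(i),

$$|py'|\le(1-y)|p|\sqrt{7y/5}\le(1-y)\big(\tfrac12p^2+\tfrac34y\big).$$

With $B=p^2-2y$ we get

$$T\ge B^2+\tfrac38B+\tfrac5{16}y-\tfrac15y^2\ge B^2+\tfrac38B+\tfrac9{80}y .$$

This is positive if $B\ge0$. If $B<0$, then $2y>\frac32(1-y)$, so $y>\frac37$ and $T\ge-\frac9{256}+\frac{27}{560}>0$. $\square$

We turn to the random curve. Let $e_n(u)=n^{-1}\sum_je^{iuX_j}$, so that $|\hat K_n^0(u)|^2=e^{-\lambda^2u^2}|e_n(u)|^2$. Write

$$\rho=h/\lambda,\qquad Q^*(h,\lambda)=Q(h;K_n^0),\qquad Q_f(h,\lambda)=Q(h;f*\phi_{\lambda^2}).$$

Since $E|e_n|^2=n^{-1}+(1-n^{-1})|\hat f|^2$,

$$\bar Q:=EQ^*=\frac1nN(\rho)+\Big(1-\frac1n\Big)Q_f,\qquad N(\rho)=\int q_n(v)e^{-v^2/\rho^2}dv. \tag{5}$$

We use the following inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Section 3.4.3). Let $H$ be bounded and symmetric with $EH(x,X_1)=0$ for all $x$. For a universal $C_0$ and all $s>0$,

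$$P\Big(\Big|\sum_{i\ne j}H(X_i,X_j)\Big|>s\Big)\le C_0\exp\Big[-\frac1{C_0}\min\Big\{\frac{s^2}{D_1},\frac s{D_2},\frac{s^{2/3}}{D_3^{1/3}},\frac{s^{1/2}}{D_4^{1/2}}\Big\}\Big]. \tag{6}$$

Here $D_1=n^2EH^2(X_1,X_2)$, $D_2$ is $n$ times the norm of $H$ as an operator on $L^2(f\,dx)$, $D_3=n\sup_xEH^2(x,X_1)$ and $D_4=\|H\|_\infty$.

**Lemma 4** *Suppose that $f\le C_1$ and that $|\hat f(u)|^2\ge\frac12$ for $|u|\le u_0$, where $0<u_0\le1$. Let $\rho_0,\delta>0$. There are $C,c>0$, depending only on $r,C_1,u_0,\rho_0,\delta$, such that with probability at least $1-Ce^{-c\alpha_n}$,*

$$|Q^*-\bar Q|\le\delta\bar Q\quad\text{and}\quad h|\partial_hQ^*-\partial_h\bar Q|\le\delta\bar Q\qquad\text{for all }\lambda>0,\ 0<h\le\rho_0\lambda .$$

***Proof of Lemma 4*** We may assume that $n$ is large. Let $(q,m)$ be $(q_1,r)$ or $(q_\infty,2r)$, and let $w=(vq)'$. Define

$$a_\rho(v)=\rho^{-2m}q(\rho v)e^{-v^2},\qquad \tilde a_\rho(v)=\rho^{-2m}w(\rho v)e^{-v^2},$$

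extended by continuity to $\rho\in[0,\rho_0]$. These functions and their $\rho$-derivatives form a bounded set in the Schwartz space. By Lemma 1(iii), $a^2\le Ca_\rho$ for $a\in\{a_\rho,\tilde a_\rho\}$. For such $a$ put

$$Z=\int a(v)|e_n(v/\lambda)|^2dv=\frac1{n^2}\sum_{i,j}\hat a\Big(\frac{X_i-X_j}\lambda\Big),\qquad z=\int a_\rho(v)E|e_n(v/\lambda)|^2dv .$$

By (3) it is enough to show that $|Z-EZ|\le\delta z$ for all $\rho\le\rho_0$ and $\lambda>0$, with the stated probability. Since $a_\rho(v)\ge cv^{2m}$ on $[-1,1]$,

$$z\ge c\big\{n^{-1}+(\lambda\wedge1)^{4r+1}\big\}. \tag{7}$$

*The range $n^{-2}\le\lambda\le1$.* Fix $(\rho,\lambda)$. Hoeffding's decomposition reads

$$Z-EZ=\frac{2(n-1)}{n^2}\sum_i\{l(X_i)-El(X_i)\}+\frac1{n^2}\sum_{i\ne j}H(X_i,X_j),$$

where $l(x)=E\hat a((x-X_1)/\lambda)$ and $H$ is the doubly centred version of $\hat a((x-x')/\lambda)$. We have $\|l\|_\infty\le C\lambda$. By Parseval's identity,

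$$El^2(X_1)\le2\pi C_1\lambda\int a^2(v)|\hat f(v/\lambda)|^2dv\le C\lambda z .$$

By Bernstein's inequality, the linear term exceeds $\delta z/4$ in absolute value with probability at most $2e^{-cnz/\lambda}$.

For $H$ we have $D_1\le Cn^2\lambda$, $D_3\le Cn\lambda$ and $D_4\le C$. Schur's test gives $D_2\le Cn\lambda$, as centring does not increase the operator norm. Take $s=\delta n^2z/4$ in (6). Since $nz\ge c$, the minimum there is at least $c\min\{nz/\lambda,n^{1/3}\}$. By (7),

$$nz/\lambda\ge c(\lambda^{-1}+n\lambda^{4r})\ge c\alpha_n .$$

Thus $P(|Z-EZ|>\delta z/2)\le Ce^{-c\alpha_n}$. For every sample, $Z$, $EZ$ and $z$ are Lipschitz in $(\rho,\lambda)$ on this range with constant $Cn^2$, because $\int|\partial_\rho a|\le C$ and $|x\hat a'(x)|\le C$. A union bound over a grid of mesh $n^{-4}$, together with $z\ge c/n$, settles the range.

*The range $\lambda<n^{-2}$.* Since $|\hat a(x)|\le C/(1+x^2)$, we have $|Z-EZ|\le C(V+EV)$ throughout this range, where

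$$V=n^{-2}\sum_{i\ne j}\{1+n^4(X_i-X_j)^2\}^{-1}.$$

The mean of $V$ and its linear Hoeffding term are bounded by $Cn^{-2}$. For its degenerate part, $D_1,\dots,D_4\le C$. So (6) gives $P(V>\delta'/n)\le Ce^{-c\sqrt n}$ for each fixed $\delta'>0$. By (7) this suffices.

*The range $\lambda>1$.* Here $z\ge c$. Let $\Delta_n$ be the Kolmogorov distance between the empirical and the true distribution. Integrating by parts in each variable gives $|Z-EZ|\le2\|\hat a'\|_1\Delta_n+C/n$. The inequality $P(\Delta_n>s)\le2e^{-2ns^2}$ (Massart (1990)) completes the proof. $\square$

**Lemma 5** *Given $\Gamma\in C[1,b]$ and $\epsilon>0$, there are finitely many distinct $v_j>0$ and weights $m_j\ge0$ such that $\eta\mapsto R/\eta+\sum_jm_j\psi(\eta v_j)$ $\epsilon$-imitates $\Gamma$ with $h_0=1$.*

***Proof of Lemma 5*** The function $\bar\psi=1-\psi=k(2-k)$ is positive and decays rapidly. We claim that the functions $\eta\mapsto\int_0^\infty\bar\psi(\eta v)\zeta(v)dv$, with $\zeta$ continuous and compactly supported in $(0,\infty)$, are dense in $C[1,b]$.

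Suppose that a signed measure $\nu$ on $[1,b]$ annihilates them. Then $\int\bar\psi(\eta v)\nu(d\eta)=0$ for all $v>0$. Multiplying by $v^i$ and integrating gives $\int\eta^{-i-1}\nu(d\eta)=0$ for all integers $i\ge0$. Hence $\nu=0$ by Weierstrass' theorem, which proves the claim.

Choose $\zeta$ whose transform is within $\epsilon/2$ of $\Gamma$. Let $m_*=R/\int_0^\infty\bar\psi$, and take $c_2>0$ so large that $m(v)=m_*-\zeta(v)/c_2\ge0$. Then

$$c_2\Big\{\frac R\eta-\int_0^\infty\bar\psi(\eta v)m(v)dv\Big\}=\int_0^\infty\bar\psi(\eta v)\zeta(v)dv .$$

Approximate the integral on the left, uniformly in $\eta\in[1,b]$, by a finite Riemann sum $\sum_jm_j\bar\psi(\eta v_j)$, and take $c_1=-c_2\sum_jm_j$. $\square$

**Lemma 6** *Let $g$ be a density that satisfies Assumption A and is positive on a compact interval $I$ of positive length. Let $\Gamma\in C[1,b]$ and $0<\epsilon<1$. For each of (i) and (ii) below there are smooth functions $\xi_n$ supported in $I$, with*

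$$\int\xi_n=0,\qquad\|\xi_n^{(i)}\|_\infty=O(\alpha_n^{i-2r})\quad(0\le i\le2r), \tag{8}$$

*such that the statement holds for all large $n$.*

*(i) $M_n(\cdot\,;g+\xi_n)$ $\epsilon$-imitates $\Gamma$.*

*(ii) For a sample from $g+\xi_n$, $M_n^*(\cdot,d/\alpha_n)$ $\epsilon$-imitates $\Gamma$ with probability at least $1-\epsilon$, where $d>0$ does not depend on $n$.*

***Proof of Lemma 6*** Take $m_j,v_j$ from Lemma 5. Let $x_0$ be the midpoint of $I$, and let $\chi$ be smooth, even and supported in $I-x_0$, with $\int\chi^2=2$. For constants $\ell$ and $\Lambda$ to be chosen, put $\omega=\Lambda\alpha_n$, $\lambda=\ell/\omega$ and

$$\xi_n(x_0+x)=\sqrt{\omega/n}\ \chi(x)\sum_j\sqrt{m_j}\,e^{\ell^2v_j^2/2}\sin(\omega v_jx).$$

Then (8) holds. Assumption A makes $g$ continuous, so $g+\xi_n$ is a density for large $n$. Define seminorms by

$$\|G\|_\eta^2=\frac n{2\pi\omega}\int\psi(\eta u/\omega)e^{-\lambda^2u^2}|G(u)|^2du,\qquad1\le\eta\le b .$$

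By (1),

$$\Big|\frac n\omega M_n^*\Big(\frac\eta\omega,\lambda\Big)-\frac R\eta-\|e_n\|_\eta^2\Big|\le\frac1{2\pi\omega}\int k^2(u/\omega)|e_n(u)|^2du .$$

The right side has mean at most $\omega^{-1}\int(g+\xi_n)^2+R/n$, which tends to zero.

Write $e_n=\hat\xi_n+\hat g+(e_n-Ee_n)$. Up to a factor of modulus one, $\hat\xi_n$ is a linear combination of the translates $\hat\chi(u\pm\omega v_j)$. These separate as $n\to\infty$, so the cross terms vanish in the limit and

$$\|\hat\xi_n\|_\eta^2\to\sum_jm_j\psi(\eta v_j).$$

The convergence is uniform in $\eta$, since both sides are monotone and the limit is continuous. The limit does not depend on $\ell$ or $\Lambda$. Next, $\psi(v)\le\min\{1,Cv^{4r}\}$ gives

$$\sup_\eta\|\hat g\|^2_\eta\le C\Lambda^{-4r-1},\qquad E\sup_\eta\|e_n-Ee_n\|_\eta^2\le\frac1{2\pi\omega}\int e^{-\lambda^2u^2}du\le\frac1\ell,$$

with $C$ depending only on $g$, $b$ and $r$. Choose $\ell$ and $\Lambda$ large. The triangle inequality, Markov's inequality and Lemma 5 then give (ii), with $d=\ell/\Lambda$. For (i), take $\ell=0$ and replace $e_n$ by $\hat g+\hat\xi_n$, so that the random term is absent. $\square$

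***Proof of Proposition 1*** By scaling we may take $t=1$. For small $\varepsilon$, apply Lemma 3 with $f_0(x)$ proportional to $f(x)e^{-\varepsilon x^2}1\{|x|\le1/\varepsilon\}$. By Parseval's identity,

$$\int(5u^4-2u^6)e^{-(1+\varepsilon)u^2}|\hat f_0(u)|^2du\ge0 .$$

Let $\varepsilon\to0$ and use dominated convergence. The equivalence follows by differentiating $S$. For $f=\phi_s$, the smallest admissible constant is $5t/\{2(t+s)\}$, which tends to $5/2$ as $s\to0$. $\square$

***Proof of Theorem 3*** Let $\nu_n$ be the measure with density $1$ on $[\frac12,1]$ and $1/n$ on $(1,\infty)$. For $r=1$,

$$q_n(v)=2v^2\big\{e^{-v^2/2}-(1-n^{-1})e^{-v^2}\big\}=2v^4\int e^{-\theta v^2}\nu_n(d\theta).$$

Hence for $\lambda\ge0$, with $Q_f(h,0)=Q(h;f)$,

$$Q_f(h,\lambda)=2\int\Big(\frac{h^2}{\theta h^2+\lambda^2}\Big)^{5/2}S(\theta h^2+\lambda^2)\,\nu_n(d\theta). \tag{9}$$

Taking $\lambda=0$ and using Proposition 1, we see that $Q(\cdot\,;f)$ is nondecreasing. By (2) it is $h^3$ times a combination of Laplace transforms in $h^2$, so it is real analytic. It is not constant, by Lemma 1(i). Therefore it is strictly increasing and takes the value $2\pi R/n$ exactly once. $\square$

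***Proof of Theorem 1*** Under Assumption A, $\hat f$ is integrable, so $f$ is bounded and Lemma 4 applies. Under Assumption B we may take $\mathrm{Var}(X_1)=1$, because $\pi_n$ is invariant under rescaling. A log-concave density of unit variance is bounded by $1$ (Lovász and Vempala (2007, Lemma 5.5)). Also $|\hat f(u)|^2=E\cos u(X_1-X_2)\ge1-u^2$. So Lemma 4 applies with constants free of $f$.

By Lemma 1(i) we can fix $\rho_0$, depending only on $r$, such that

$$N_0:=\int q_\infty(v)e^{-v^2/\rho_0^2}dv>2\pi R .$$

Let $\gamma_0>0$ be the minimum of $2\int v^2a_\rho\big/\int a_\rho$ over $\rho\in[0,\rho_0]$ and the two families $a_\rho$ in the proof of Lemma 4. By (3) and (5),

$$\rho N'(\rho)\ge\gamma_0N(\rho),\qquad0<\rho\le\rho_0. \tag{10}$$

Put $\gamma=\min\{\gamma_0,1,6/(2+\rho_0^2)\}$. Choose $0<\delta<\gamma$ with $(1-\delta)N_0>2\pi R$, and work on the event of Lemma 4.

*Step 1: there is no stationary point with $h\ge\rho_0\lambda$.* Since $Q^*$ decreases in $\lambda$, for such $h$ we have

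$$Q^*(h,\lambda)\ge Q^*(h,h/\rho_0)\ge(1-\delta)N_0/n>2\pi R/n .$$

*Step 2: at a stationary point with $h<\rho_0\lambda$, we have $h\,\partial_hQ_f\ge\gamma Q_f$.* Under Assumption A we show this for $n\ge n_0(f)$. By Lemma 1(iii),

$$h\,\partial_hQ_f\ge3Q_f-G,\qquad G=h\int h^2u^2q_n(hu)e^{-\lambda^2u^2}|\hat f(u)|^2du. \tag{11}$$

Under Assumption B, (9) and Proposition 1 show that $Q_f(sh,s\lambda)$ is nondecreasing in $s>0$. Therefore $h\,\partial_hQ_f\ge-\lambda\,\partial_\lambda Q_f=2G/\rho^2$. Together with (11), this gives $(1+\rho^2/2)\,h\,\partial_hQ_f\ge3Q_f$, as required.

Under Assumption A, stationarity gives $\bar Q\le2\pi R/\{(1-\delta)n\}$. On the other hand, (3) and (7) give $\bar Q\ge c\{\rho(\lambda\wedge1)\}^{4r+1}$. Hence

$$h/(\lambda\vee1)\le C/\alpha_n. \tag{12}$$

Let $(q,m)$ be $(q_1,r)$ or $(q_\infty,2r)$. Integrating only over $|u|\le u_0/(\lambda\vee1)$, we get

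$$\int q(hu)e^{-\lambda^2u^2}|\hat f(u)|^2du\ge c\,h^{2m}(\lambda\vee1)^{-2m-1}. \tag{13}$$

Now insert the factor $h^2u^2$ in this integral and use $v^2q(v)\le Cv^{2m}\min\{1,v^2\}$. The new integral is at most

$$Ch^{2m}\int u^{2m}\min\{1,h^2u^2\}|\hat f(u)|^2du\quad\text{if }\lambda\le1,\qquad Ch^{2m+2}\lambda^{-2m-3}\quad\text{if }\lambda>1 .$$

By (12), Assumption A and dominated convergence, the ratio of either bound to the right side of (13) tends to zero as $n\to\infty$, uniformly over all $(h,\lambda)$ satisfying (12). So $G\le Q_f$ for large $n$, and (11) gives the claim.

*Step 3.* By (5), (10) and Step 2, $h\,\partial_h\bar Q\ge\gamma\bar Q$ at every stationary point. Hence $h\,\partial_hQ^*\ge(\gamma-\delta)\bar Q>0$ there. By Lemma 1(ii), $M_n^*(\cdot,\lambda)$ is U-shaped for every $\lambda>0$. Enlarging $C$ covers the finitely many remaining $n$. $\square$

***Proof of Theorem 2*** We may assume $\epsilon\le\frac12$. Since $f$ is continuous, it is positive on some compact interval. Apply Lemma 6(ii) with $g=f$, and let $E_n$ be the event in the theorem. By the Cauchy–Schwarz inequality, for large $n$,

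$$\tfrac14\le\{P_{f+\xi_n}(E_n)\}^2\le P_f(E_n)\Big(1+\int_I\xi_n^2/f\Big)^n .$$

By (8), $n\int_I\xi_n^2/f=O(n\alpha_n^{-4r})=O(\alpha_n)$, which proves the lower bound. For the last assertion, take $\Gamma$ with two interior valleys and $\epsilon$ small, and use Theorem 1. $\square$

***Proof of Theorem 4*** Let $I=[1,2]$. Choose $\delta_1>0$ so small that, for $\xi$ supported in $I$, the function $\phi_1+\xi$ is positive and unimodal when $\|\xi\|_{C^1}\le\delta_1$, and log-concave when $\|\xi\|_{C^2}\le\delta_1$.

Consider all triples consisting of an integer $b\ge2$, a polynomial with rational coefficients, and one of the labels (i), (ii). List them in a sequence indexed by $j\ge2$, with each triple occurring infinitely often.

Start from $f_1=\phi_1$. Given $f_{j-1}$ and $\delta_{j-1}$, apply Lemma 6 to $g=f_{j-1}$ and the $j$th triple, with $\epsilon=1/j$. By (8) and interpolation, the Sobolev norms satisfy $\|\xi_n\|_{H^\beta}=O(\alpha_n^{\beta-2r})$ for $0\le\beta\le2r$. So we can choose $n_j\ge j$ such that the conclusion of Lemma 6 holds for $f_j=f_{j-1}+\xi_{n_j}$ at sample size $n_j$, and

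$$\|f_j-f_{j-1}\|_{C^{2r-1}}+\|f_j-f_{j-1}\|_{H^{2r-1/j}}\le2^{-j}\delta_{j-1}.$$

By (1), $M_{n_j}(h;g)$ is continuous in $g\in L^2$, uniformly in $h$. Also, when $f_j$ is replaced by $g$, the probability of an event determined by $n_j$ observations changes by at most $n_j\|g-f_j\|_1$. So there is $0<\delta_j\le\delta_{j-1}$ such that the $j$th conclusion persists for every density that equals $f_j$ outside $I$ and is uniformly within $\delta_j$ of it. In case (ii) it persists with probability at least $1-2/j$.

The $f_j$ converge to a density $f$ in $C^{2r-1}$ and in $H^\beta$ for every $\beta<2r$, and $\|f-f_j\|_{C^{2r-1}}\le\delta_j$ for all $j\ge1$. Thus $f$ has the required shape and smoothness, and it satisfies every one of the listed conclusions. Any continuous $\Gamma$ is a uniform limit of polynomials with rational coefficients, so (i) and (ii) follow. $\square$
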